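# Covert Learning Against a Constant Fraction of Colluding Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally covert learning spreads a learner's membership queries over $k$ servers so that any $t$ of them see nothing but random examples. The known unconditionally covert version of the Goldreich–Levin algorithm has cost exponential in $t$. This paper introduces Fold-GL, which combines zero-sum shares with a folded Reed–Solomon code to avoid that cost, and proves lower bounds showing when it cannot be avoided. For Fourier coefficients of any fixed magnitude $\tau$, we show that

1. whenever $t/k\le\alpha<\tau^2$, all such coefficients can be found covertly in time polynomial in $k$ and the dimension $n$;
2. whenever $t/k\ge\alpha>\tau^2$, a perfectly covert non-adaptive protocol needs $\min\{n/2,e^{\Omega(k)}\}$ queries even to detect one, whereas $\mathrm{poly}(k)$ queries suffice below the threshold; and
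3. against $k-1$ colluders, exponential cost persists for adaptive detectors and, unless noisy parities are easy to learn with preprocessing, for non-adaptive learners.

The critical fraction of colluders for non-adaptive detection is therefore exactly the Fourier weight $\tau^2$ of the target.

## 1 Introduction

Membership queries make some learning problems tractable that appear hard from random examples. The standard example is the Goldreich–Levin algorithm [8], which finds the large Fourier coefficients of a function and underlies learners for parities, decision trees and sparse polynomials [14]. This advantage also passes to anyone who observes the queries. An intermediary that runs experiments for the learner may recover the model from the same transcript.

Covert learning [5] asks that such an observer gain no more than it would from random examples. In the *local* version [13, 11], the learner (i) prepares correlated queries, (ii) distributes them among $k$ servers, and (iii) combines the answers. Only coalitions of at most $t$ servers must be kept uninformed, which makes unconditional guarantees possible.

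Holmgren and Jawale [11] gave a locally covert Goldreich–Levin algorithm for $t=k-1$. Its number of queries grows exponentially with $k$. For smaller $t$ one can run it on $t+1$ of the servers, but the cost is still exponential in $t$. To our knowledge, it was not known whether this growth is necessary, or whether polynomial time is possible at high noise rates against a constant fraction of arbitrarily many servers.

| Approach | Target | Colluders | Hardness assumption | Cost in $t$ |
|---|---|---|---|---|
| Canetti–Karchmer [5] | heavy low-degree coefficients | observer sees all queries | yes | not applicable |
| Ishai et al. [13] | $O(\log n)$-juntas | 1 of 2 | no | not applicable |
| Holmgren–Jawale [11] | all heavy coefficients | $k-1$ of $k$ | no | exponential |
| **Fold-GL** | all $\tau$-heavy coefficients, $\tau$ fixed | $\alpha k$ of $k$, any $\alpha<\tau^2$ | no | **polynomial** |

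*Table 1: Covert learners and the collusion they tolerate.*

We answer both questions. Our algorithm, Fold-GL (*Folded Goldreich–Levin*), uses one round of queries and makes no assumption on the function being learned. Our contributions are as follows.

- For all fixed $\alpha<\tau^2$, Fold-GL finds every coefficient of magnitude at least $\tau$ in polynomial time. In particular, parities with adversarial label noise $\eta$ are covertly learnable against any fraction of colluders below $(1-2\eta)^2$.
- Except with exponentially small probability over a public design, Fold-GL is perfectly covert against all admissible coalitions at once.
- The threshold $\tau^2$ is optimal, unconditionally, for non-adaptive detectors and for a natural class of learners that includes Fold-GL. Above the larger threshold $\tau$, we also bound adaptive detectors and give a hardness reduction for general non-adaptive learners.

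Section 2 defines the tasks and the threat model. Section 3 describes Fold-GL, and Sections 4 and 5 establish its accuracy and covertness. Section 6 gives the lower bounds. Section 7 discusses earlier work and Section 8 concludes. Full proofs are in the appendices.

## 2 Preliminaries

### 2.1 Learning heavy Fourier coefficients

Let $f:\mathbb F_2^n\to\{\pm1\}$. Write $\chi_a(x)=(-1)^{\langle a,x\rangle}$ and $\hat f(a)=\mathbb E_x[f(x)\chi_a(x)]$, with $x$ uniform. Fix constants $0<\tau_0<\tau<1$, and call $a$ *heavy* if $|\hat f(a)|\ge\tau$. By Parseval's identity, at most $\tau^{-2}$ vectors are heavy.

We consider two tasks, each to be solved with probability at least $9/10$ for every $f$.

- **Learning.** Output a list containing every heavy vector.
- **Detection.** Accept if some vector is heavy, and reject if $|\hat f(a)|\le\tau_0$ for all $a$.

Detection asks whether some parity, or its negation, predicts $f$ well. With unrestricted queries, its query complexity is independent of $n$. It is a natural task for unconditional lower bounds. For learning, $O(n)$ random examples and exponential time always suffice, so a stronger bound must either restrict the learner or be computational.

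### 2.2 Threat model

Each of $k$ honest-but-curious servers answers a query $x$ with $f(x)$. A protocol first draws a public *design*, independent of $f$, which specifies among other things the server receiving each of its $N$ queries. The protocol is *non-adaptive* if the query points do not depend on the answers.

**Definition 2.1 (Covertness).** A protocol is *$(t,\delta)$-covert* if, for every $f$ and every set $T$ of at most $t$ servers, the following two pairs are within total variation distance $\delta$:

- the design, together with the points sent to $T$;
- the design, together with the same number of independent uniform points.

If $\delta=0$, the protocol is *perfectly $t$-covert*.

A coalition's view can then be simulated from random examples of $f$. This is also how the algorithm of [11] achieves covertness.

## 3 Fold-GL: Zero-Sum Shares of a Folded Code

### 3.1 Fold-GL in a nutshell

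Suppose the query points are the rows of a matrix whose columns are codewords of a binary linear code. The values of any parity on these points again form a codeword, so a heavy parity can be found by list decoding. Covertness requires the coordinates seen by a coalition to be independent.

We build a code that is efficiently decodable from correlation $\theta$ and remains uniform when roughly a $\theta^2/262$ fraction of its coordinates is exposed. Short random masks protect almost every block of the code. An outer polynomial protects the few blocks where the masks fail.

The constant $262$ is then removed by splitting each point into $j$ additive shares. The noise in the shares cancels inside every parity. Multiplying the answers changes the correlation from $\tau$ to $\tau^j$, while the chance that a coalition holds all the shares is at most $\alpha^j$. The requirement becomes $\alpha^j\le\tau^{2j}/262$, which holds for large $j$ exactly when $\alpha<\tau^2$.

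### 3.2 Detailed description of Fold-GL

**Constants.** Fix $0<\alpha<\tau^2$. Choose an even $j\ge2$ such that, with $\theta=\tau^j$ and $m=\lceil128/\theta^2\rceil$,

$$\alpha^j(m+2)\le\tfrac12,\qquad \tau_0^{\,j-2}\le\theta/4. \tag{1}$$

Such a $j$ exists because $\alpha^j(m+2)\le131(\alpha/\tau^2)^j$ and $\tau_0<\tau$.

**Sizes.** For an integer security parameter $\lambda\ge1$, let $\kappa=k+\lambda$. Put $K=m\kappa+n$ for learning and $K=m\kappa$ for detection. Let $w$ be the least power of two with $w\ge8m^2K/\theta$, and set

$$q=w^m=2^b,\qquad M=\Big\lfloor\frac{q-1}{m}\Big\rfloor,\qquad \ell=(m+2)b,\qquad A=\frac{\theta M}{4}.$$

There will be $M$ blocks of $\ell$ positions each. Since $M\ge q/(2m)$,

$$m\,(q/w)\,K\le A. \tag{2}$$

**Code.** Let $\gamma$ generate $\mathbb F_q^*$, and identify $\mathbb F_q^m$ linearly with $\mathbb F_2^{mb}$. For $0\le i<M$, the $i$-th *window* of a polynomial $P\in\mathbb F_q[X]$ is

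$$W_i(P)=\big(P(\gamma^{im}),P(\gamma^{im+1}),\dots,P(\gamma^{im+m-1})\big).$$

The $Mm$ evaluation points are distinct.

**Design.** For each block $i$, draw a uniform matrix $D_i\in\mathbb F_2^{mb\times2b}$. For each position $(i,h)$ with $h\in[\ell]$, draw $j$ servers uniformly with replacement. All draws are independent. For a mask $u\in\mathbb F_2^{2b}$, define

$$\mathrm{Enc}_i(P,u)=\big(W_i(P)+D_iu,\;u\big)\in\mathbb F_2^\ell.$$

**Algorithm 1: Queries.**

1. For each $\nu\in[n]$, draw a uniform polynomial $R_\nu$ of degree less than $m\kappa$. Set $P_\nu=R_\nu+X^{m\kappa+\nu-1}$ for learning, and $P_\nu=R_\nu$ for detection.
2. Draw independent uniform masks $u_{i,\nu}$. Define the *virtual point* $x_{i,h}\in\mathbb F_2^n$ by $(x_{i,h})_\nu=\mathrm{Enc}_i(P_\nu,u_{i,\nu})_h$.
3. For each $(i,h)$, draw $j$ shares in $\mathbb F_2^n$, uniformly subject to their sum being $x_{i,h}$. Send them to the $j$ servers assigned to $(i,h)$.
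4. Let $Y_{i,h}\in\{\pm1\}$ be the product of the $j$ answers.

**Algorithm 2: Decoding.**

1. For each $i$, enumerate all $z=(z',z'')\in\mathbb F_2^{mb}\times\mathbb F_2^{2b}$ with $\frac1\ell\sum_hY_{i,h}(-1)^{z_h}\ge\theta/2$. Let $L_i$ be the set of resulting values $z'+D_iz''$.
2. Compute the set $\mathcal P$ of polynomials $P$ of degree less than $K$ such that $W_i(P)\in L_i$ for at least $A$ blocks.
3. For detection, accept if and only if $\mathcal P\neq\emptyset$. For learning, take each $P\in\mathcal P$ and output its coefficients of $X^{m\kappa},\dots,X^{m\kappa+n-1}$, provided they all lie in $\mathbb F_2$.

### 3.3 Fold-GL's core properties

The following lemmas hold for every design and are proved in Appendix A. The first describes the effect of sharing.

**Lemma 3.1 (Noise cancellation).** *Let $s_1,\dots,s_j$ be uniform subject to having sum $x$. Any proper subset of the shares consists of independent uniform points, whatever $x$ is. Moreover,*

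$$\mathbb E\big[f(s_1)\cdots f(s_j)\big]=g(x):=\sum_a\hat f(a)^j\chi_a(x).$$

The second shows that a small set of blocks carries no structure, even when fully revealed.

**Lemma 3.2 (Block independence).** *The virtual points in any $\kappa$ or fewer blocks are independent and uniform.*

The third shows that decoding is efficient, although each $L_i$ may be very large.

**Lemma 3.3 (List recovery).** *For any answers, $|\mathcal P|<q^m$, and Algorithm 2 runs in time $q^{O(m)}$.*

**Remark 3.4.** Folding is what makes these properties compatible. The outer polynomial protects only $\kappa$ of about $q/m$ blocks, so we want a block's mask to fail with probability about $1/q$. For this we use $2b$ mask bits. Placing $m$ field elements in each block makes the masks a small enough fraction of the block to allow decoding from correlation $\theta$.

## 4 Accuracy of Fold-GL

**Theorem 4.1 (Accuracy and cost).** *For every design and every $f$, Fold-GL solves learning and detection with probability at least $99/100$. There is a constant $C=C(\alpha,\tau,\tau_0)$ such that*

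- *learning takes time at most $(n+k+\lambda)^C$;*
- *detection takes at most $(k+\lambda)^C$ queries and time at most $n(k+\lambda)^C$.*

*Sketch of proof.* For a heavy $a$, the values $\langle a,x_{i,h}\rangle$ encode the polynomial $\sum_\nu a_\nu P_\nu$. By Lemma 3.1, this codeword has expected correlation at least $\theta$ with the answers. Lemma 3.2 gives enough concentration to place the polynomial in $\mathcal P$. If all coefficients are at most $\tau_0$ in magnitude, then $|g|\le\theta/4$ everywhere, and a union bound shows that $\mathcal P$ is empty. Appendix B gives the details.

Appending fresh uniform queries preserves covertness. We may therefore estimate the listed coefficients and obtain agnostic learners.

**Corollary 4.2 (Agnostic learning).** *The following tasks have $(\lfloor\alpha k\rfloor,2^{-\lambda})$-covert algorithms that succeed with probability $9/10$ in time polynomial in $n$, $k$ and $\lambda$. All other parameters are fixed, and $0<\varepsilon<1$.*

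1. *Let $0<\eta<1/2$ and $\alpha<(1-2\eta)^2$. If some signed parity has error at most $\eta$, find one whose error is within $\varepsilon$ of the best.*
2. *Let $\alpha<\varepsilon/r$. Find a predictor whose squared loss is within $\varepsilon$ of that of the best function with $r$ nonzero Fourier coefficients.*

## 5 Covertness of Fold-GL

### 5.1 Exposed positions and open blocks

Fix a coalition $T$. A position $(i,h)$ is *exposed* if all $j$ of its servers belong to $T$. Let $E_i\subseteq[\ell]$ be the set of exposed positions in block $i$.

Let $G_i$ be the $\ell\times2b$ matrix obtained by stacking $D_i$ on the identity. Then

$$\mathrm{Enc}_i(P,u)=(W_i(P),0)+G_iu.$$

Block $i$ is *open* for $T$ if the rows of $G_i$ indexed by $E_i$ are linearly dependent. A design is *good* if every coalition of at most $\alpha k$ servers has at most $\kappa$ open blocks.

**Lemma 5.1.** *A random design is good with probability at least $1-2^{-\lambda}$.*

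### 5.2 Covertness analysis

**Theorem 5.2 (Covertness of Fold-GL).** *With any fixed good design, Fold-GL is perfectly $\lfloor\alpha k\rfloor$-covert. With a random design, it is $(\lfloor\alpha k\rfloor,2^{-\lambda})$-covert.*

The proof, in Appendix C, uses each layer of randomness once. Shares hide the positions that are not exposed. Masks hide the exposed positions in blocks that are not open. The polynomials hide the open blocks.

## 6 Limits of Covert Learning

Write $B(p)=\Pr[\mathrm{Bin}(k,p)>t]$. If $t\ge\lfloor\alpha k\rfloor$ and $\alpha>p$, Hoeffding's inequality gives

$$B(p)\le e^{-2(\alpha-p)^2k}. \tag{3}$$

Throughout this section, $n$ exceeds a constant that depends only on the fixed accuracy and noise parameters. Proofs are in Appendix D.

### 6.1 Noise as a random coalition

For a vector $C$ indexed by queries and a set $U$ of servers, let $C_U$ be its restriction to the queries sent to $U$. Let $\Phi$ be a channel with a finite input alphabet, and let $\mathsf u$ be the uniform distribution on that alphabet. We call $\Phi$ *$p$-contracting* if $\mathrm{KL}(\Phi\mu\|\Phi\mathsf u)\le p\,\mathrm{KL}(\mu\|\mathsf u)$ for every $\mu$. Divergences are in nats.

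**Lemma 6.1.** *Let $Y$ be obtained by passing each of the $N$ coordinates of a random vector $C$ independently through a $p$-contracting channel $\Phi$. Let $U$ contain each server independently with probability $p$. Then*

$$\mathrm{KL}\big(Y\,\|\,(\Phi\mathsf u)^{\otimes N}\big)\le\mathbb E_U\,\mathrm{KL}\big(C_U\,\|\,\mathrm{uniform}\big).$$

*Multiplying a sign by independent $\pm1$ noise of mean $\tau$ is $\tau^2$-contracting. Erasing a symbol with probability $1-p$ is $p$-contracting.*

In this sense, noisy answers show no more structure than noiseless answers from a random $\tau^2$ fraction of the servers. Above the threshold, that random set is almost always a coalition to which covertness applies.

### 6.2 Lower bounds for detection

**Theorem 6.2.** *Every $(t,\delta)$-covert detector makes*

$$N\ge\min\Big\{\frac n2,\ \frac1{8(B(p)+\delta)}\Big\}$$

*queries, where $p=\tau^2$ for non-adaptive detectors and $p=\tau$ for adaptive ones.*

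Take $\delta=2^{-k}$, or $\delta=0$, and let $n$ be large. Theorems 4.1, 5.2 and 6.2 show that non-adaptive detection takes $\mathrm{poly}(k)$ queries for $\alpha<\tau^2$ and $e^{\Omega(k)}$ queries for $\alpha>\tau^2$.

In the collusion setting of [11], we can determine the cost up to a constant factor.

**Corollary 6.3 (All servers but one).** *For all sufficiently large even $k$ and all $n\ge k\tau^{-2k}$, non-adaptive, perfectly $(k-1)$-covert detection has query complexity $\Theta(k\tau^{-2k})$.*

### 6.3 Lower bounds for learning

Call a non-adaptive learner *blind* if it retains a key, which includes the design, with two properties:

- conditionally on the key, the points sent to any $t$ servers are independent and uniform;
- its output is computed from the key, the answers and fresh randomness.

Such a learner can forget its masks once the queries are sent. Fold-GL with a fixed good design is blind. So is any learner that sends one additive share to each server and retains only the sums.

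**Theorem 6.4.** *For $t\ge2$, every blind learner whose list has size at most $2^{n/2}$ makes at least $\min\{2^{n/3},\,1/(8B(\tau^2))\}$ queries.*

For learners that are not blind, we give a reduction. In *learning parity with noise (LPN) with preprocessing*, a solver receives uniform points, labelled by a uniform parity, with each label flipped independently with probability $\eta$. It also receives advice computed, in unbounded time, from the points alone. It must output a list containing the parity. No solver with polynomial time and advice is known for constant $\eta>0$.

**Theorem 6.5.** *Fix $p\in(\tau,1)$ and $\eta>0$ with $p(1-2\eta)>\tau$. Let $t\ge2$. Suppose a non-adaptive, perfectly $t$-covert learner runs in time*

$$\mathcal T\le\min\Big\{2^{n/3},\ \frac1{8nB(p)}\Big\}.$$

*Then LPN with preprocessing and noise $\eta$ can be solved with probability $2/3$, using $O(\mathcal T)$ samples, advice bits and time.*

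By (3), a polynomial-time learner of this kind with $\alpha>\tau$ and $k=\omega(\log n)$ would give a polynomial-time solver.

## 7 Related work

**Covert learning.** Ishai, Kushilevitz, Ostrovsky and Sahai [13] proposed the multi-server setting and treated juntas with two servers. Canetti and Karchmer [5] formulated covert learning against a computationally bounded observer. Anand, Caro, Karchmer and Mutreja [1] study quantum versions. The closest work is that of Holmgren and Jawale [11], from which we take the use of query tuples whose proper subsets are uniform. Their tuples grow with the coalition. Ours have constant size and serve only to improve the ratio of exposure to signal.

**Codes with local independence.** Our polynomial masks follow Shamir [18], and our block masks are the coset coding of Ozarow and Wyner [15]. Lemma 3.3 is the folded Reed–Solomon decoder of Guruswami and Rudra [9], used in the large-list regime that Guruswami, Umans and Vadhan [10] considered for condensers. Holmgren and Wein [12] and Buhai, Hsieh, Jain and Kothari [4] use algebraic decoding to detect noisy distributions that look uniform to low-degree tests. Here we need uniformity on a constant fraction of all coordinates, for every coalition, at noise rates arbitrarily close to $1/2$.

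**Information inequalities.** The comparison of noise with erasure in Lemma 6.1 is due to Samorodnitsky [17] and Polyanskiy and Wu [16]. We apply it to whole servers and include a proof. The same channel ordering determines when a wiretap channel has positive secrecy capacity [6]. Decoding with preprocessing was introduced, in the worst case, by Bruck and Naor [3].

## 8 Conclusion

The exponential cost of locally covert Fourier learning depends on the fraction of servers that collude. Below $\tau^2$, it can be removed in polynomial time and without cryptographic assumptions. Above $\tau^2$, it is unavoidable in high dimension for non-adaptive detectors and blind learners.

Two limitations remain. First, the exponent of our polynomial is large, and it grows as $\tau\to0$ or $\alpha\to\tau^2$, so the result is for fixed accuracy. Second, our bounds for adaptive detectors and general non-adaptive learners begin at $\alpha>\tau$. We leave open the interval between $\tau^2$ and $\tau$ for those protocols, as well as a hardness result for adaptive learners.

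## Appendix A. Proofs of Fold-GL's core properties

We use Hoeffding's inequality [7] in the following form. An average of $\ell$ independent variables in $[-1,1]$ exceeds its mean by $\epsilon$ or more with probability at most $e^{-\ell\epsilon^2/2}$. Since $\ell\ge128b/\theta^2$,

$$e^{-\ell\theta^2/32}\le q^{-4}. \tag{4}$$

**Proof of Lemma 3.1.** We can sample the shares by drawing any $j-1$ of them independently and uniformly, then solving for the last. This proves the first claim.

For the second, substitute $s_j=x+s_1+\dots+s_{j-1}$. The expectation of $\prod_r\chi_{a_r}(s_r)$ is $\chi_a(x)$ if all the $a_r$ equal $a$, and is zero otherwise. Expanding each copy of $f$ in the Fourier basis gives the formula. ∎

**Proof of Lemma 3.2.** Fix $\nu$. The chosen blocks involve at most $m\kappa$ distinct evaluation points. By interpolation, the values of $R_\nu$ at these points are independent and uniform, and hence so are those of $P_\nu$. The masks are also independent and uniform, and each map $(\sigma,u)\mapsto(\sigma+D_iu,u)$ is a bijection. All encoded bits in these blocks are therefore independent and uniform. Different values of $\nu$ use independent randomness. ∎

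**Proof of Lemma 3.3.** *List sizes.* For uniform $z\in\mathbb F_2^\ell$, the test in Step 1 passes with probability at most $e^{-\ell\theta^2/8}\le q^{-4}$. As $2^\ell=q^{m+2}$, we get $|L_i|\le q^{m-2}$. Since $M<q$, the union of the lists has fewer than $q^{m-1}$ elements.

*Interpolation.* Let $d=q/w$. There are $d^m=q^{m-1}$ monomials in $Z_1,\dots,Z_m$ with every individual degree less than $d$. Linear algebra over $\mathbb F_q$ therefore gives a nonzero polynomial $Q$, supported on these monomials, that vanishes on every $L_i$.

For $P\in\mathcal P$, the polynomial

$$Q\big(P(X),P(\gamma X),\dots,P(\gamma^{m-1}X)\big)$$

has degree less than $mdK$, which is at most $A$ by (2). It vanishes at $\gamma^{im}$ for at least $A$ values of $i$. Hence it is identically zero.

*Root finding.* A root $\xi$ of $X^{q-1}-\gamma$ satisfies $\xi^{q^r}=\gamma^r\xi$. Its Frobenius orbit thus has length $q-1$, so this polynomial is irreducible over $\mathbb F_q$. In the field $\mathbb F_q(\xi)$ we have $P(\gamma^r\xi)=P(\xi)^{q^r}$. Consequently, $P(\xi)$ is a root of

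$$Q^*(Z)=Q\big(Z,Z^q,\dots,Z^{q^{m-1}}\big).$$

Since $d\le q$, distinct monomials of $Q$ give distinct powers of $Z$. So $Q^*$ is nonzero and has degree less than $q^m$. Since $K\le q-1$, the element $P(\xi)$ determines $P$. This proves $|\mathcal P|<q^m$.

The field $\mathbb F_q(\xi)$ has degree $b(q-1)$ over $\mathbb F_2$. In characteristic two, roots can be found in time polynomial in the degree of the polynomial and the degree of the field [2]. We find all roots of $Q^*$ and test each against the definition of $\mathcal P$. Every step takes time $q^{O(m)}$. ∎

## Appendix B. Accuracy proofs

**Proof of Theorem 4.1.** *Heavy vectors are found.* Fix a heavy $a$. Put $P_a=\sum_\nu a_\nu P_\nu$ and $u_{i,a}=\sum_\nu a_\nu u_{i,\nu}$. The encoding is $\mathbb F_2$-linear, so

$$\big(\langle a,x_{i,h}\rangle\big)_{h\in[\ell]}=\mathrm{Enc}_i(P_a,u_{i,a}).$$

Let $c_i=\frac1\ell\sum_hY_{i,h}\chi_a(x_{i,h})$. If $c_i\ge\theta/2$, then $W_i(P_a)\in L_i$.

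Each virtual point is uniform. By Lemma 3.1 and the evenness of $j$,

$$\mathbb E c_i=\hat f(a)^j\ge\theta.$$

Since $c_i\le1$, it follows that $\Pr[c_i\ge\theta/2]\ge\theta/2$.

As $\kappa\ge2$, Lemma 3.2 shows that these events are pairwise independent. Their count has mean $\mu\ge2A$ and variance at most $\mu$. By Chebyshev's inequality,

$$\Pr[P_a\notin\mathcal P]\le\frac4\mu\le\frac8{\theta M}.$$

There are at most $\tau^{-2}\le1/\theta$ heavy vectors. The probability of missing any of them is therefore at most

$$\frac8{\theta^2M}\le\frac{m^2}{8q}\le\frac1{100}.$$

Outside this event, the detector accepts whenever a heavy vector exists. The learner outputs every heavy $a$, because the coefficient of $X^{m\kappa+\nu-1}$ in $P_a$ is $a_\nu$.

*Soundness of detection.* Suppose $|\hat f(a)|\le\tau_0$ for all $a$. By Parseval's identity and (1),

$$|g(x)|\le\sum_a|\hat f(a)|^j\le\tau_0^{\,j-2}\le\theta/4\qquad\text{for every }x.$$

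Condition on all the virtual points. The $Y_{i,h}$ are now independent, with means at most $\theta/4$ in absolute value. By (4), a fixed $z$ passes the test in block $i$ with probability at most $q^{-4}$.

Each window corresponds to $q^2$ strings $z$. Thus, for a fixed $P$, the events $W_i(P)\in L_i$ are independent and each has probability at most $q^{-2}$. A union bound over polynomials and sets of blocks gives

$$\Pr[\mathcal P\ne\emptyset]\le q^K\,2^M\,q^{-2A}.$$

We have $K\le A/2$ by (2). Also, $2^M=q^{4A/(\theta b)}\le q^{A/2}$, because $\theta b\ge\theta m\ge8$. The probability is therefore at most $q^{-A}\le1/100$.

*Cost.* The quantities $j$, $m$ and $\theta$ are constants, and $q=O(K^m)$. There are $jM\ell=O(q\log q)$ queries, and generating them takes time $n\cdot q^{O(1)}$. Lemma 3.3 bounds the decoding time. Substituting the two values of $K$ gives the stated costs. ∎

**Proof of Corollary 4.2.** Covertness follows from Theorem 5.2, since all additional queries are fresh and uniform. Let $\Lambda$ be the list returned by Fold-GL. It has polynomial size, so all its coefficients can be estimated to inverse-polynomial accuracy, with probability $99/100$, in polynomial time.

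For the first part, take $\tau=1-2\eta$. The best signed parity then has its index in $\Lambda$. Estimate each coefficient to accuracy $\varepsilon$ and choose the signed parity with the largest estimated correlation. Its correlation is within $2\varepsilon$ of the best, so its error is within $\varepsilon$.

For the second part, choose $\tau$ with $\alpha<\tau^2<\varepsilon/r$. Let $\varphi$ be the function whose Fourier coefficients are the estimates on $\Lambda$, computed with total squared error at most $\varepsilon-r\tau^2$. Then

$$\|f-\varphi\|_2^2\le\sum_{a\notin\Lambda}\hat f(a)^2+\varepsilon-r\tau^2.$$

Every coefficient outside $\Lambda$ has magnitude less than $\tau$. Hence any function with $r$ nonzero coefficients has loss at least $\sum_{a\notin\Lambda}\hat f(a)^2-r\tau^2$. ∎

## Appendix C. Covertness proofs

**Proof of Lemma 5.1.** Fix $T$ with $|T|\le\alpha k$. Positions are exposed independently, each with probability at most $\alpha^j$.

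Condition on $E_i$. The exposed rows from the identity part of $G_i$ are linearly independent. Add the exposed rows of $D_i$ one at a time. A uniform row lies in the span of $r$ earlier rows with probability at most $2^{r-2b}$. Summing over $r<|E_i|$, the block is open with probability at most $2^{|E_i|-2b}$. By (1),

$$\Pr[\text{block }i\text{ is open}]\le q^{-2}(1+\alpha^j)^\ell\le q^{-2}e^{b/2}\le q^{-1}.$$

Blocks are independent. The probability that at least $\kappa$ of them are open is therefore at most

$$\binom M\kappa q^{-\kappa}\le m^{-\kappa}\le2^{-k-\lambda}.$$

A union bound over at most $2^k$ coalitions completes the proof. ∎

**Proof of Theorem 5.2.** Fix a good design and a coalition $T$ of size at most $\alpha k$. We first show that the exposed virtual points are independent and uniform.

There are at most $\kappa$ open blocks, so Lemma 3.2 applies to all the virtual points in them. Now condition on the polynomials and on the masks of the open blocks. In any other block, the exposed rows of $G_i$ are linearly independent. Thus $(G_iu_{i,\nu})_{E_i}$ is uniform, independently across these blocks and across $\nu$. The exposed points of these blocks are therefore conditionally independent and uniform, as required.

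At an exposed position, $T$ sees $j$ shares that are uniform subject to having a uniform sum. These are $j$ independent uniform points. At any other position, it sees a proper subset of the shares, which by Lemma 3.1 is uniform and independent of all virtual points. The sharing randomness is independent across positions, so all points sent to $T$ are independent and uniform.

The claim for a random design follows from Lemma 5.1. ∎

## Appendix D. Lower bound proofs

**Proof of Lemma 6.1.** For a collection of coordinates of $C$ and $Y$, let $\Delta$ denote its divergence from the product measure that uses $\mathsf u$ for coordinates of $C$ and $\Phi\mathsf u$ for coordinates of $Y$. Let $\Delta(\cdot\mid\cdot)$ be the corresponding conditional divergence.

Let $I$ be the set of queries sent to one server. Let $V$ be any collection of coordinates of $C$ and $Y$ outside $I$. Writing $<i$ for the earlier indices in $I$, we have

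$$\begin{aligned}
\Delta(Y_I\mid V)&=\sum_{i\in I}\Delta(Y_i\mid Y_{<i},V)\le\sum_{i\in I}\Delta(Y_i\mid C_{<i},V)\\
&\le p\sum_{i\in I}\Delta(C_i\mid C_{<i},V)=p\,\Delta(C_I\mid V).
\end{aligned}$$

The first inequality uses convexity and the independence of $Y_i$ and $Y_{<i}$ given $(C_{<i},V)$. The second uses contraction. By the chain rule,

$$\Delta(V,Y_I)\le(1-p)\Delta(V)+p\,\Delta(V,C_I).$$

Applying this to each server in turn proves the inequality.

A sign of mean $z$ has divergence $\sum_{r\ge1}z^{2r}/(2r(2r-1))$ from uniform. Replacing $z$ by $\tau z$ multiplies each term by at most $\tau^2$. For erasure, direct calculation gives $\mathrm{KL}(\Phi\mu\|\Phi\mathsf u)=p\,\mathrm{KL}(\mu\|\mathsf u)$. ∎

**Proof of Theorem 6.2.** Assume $N\le n/2$. We compare two distributions on $f$.

- In the *null* case, $f$ is uniformly random.
- In the *planted* case, $f(x)=\chi_a(x)e(x)$, where $a$ is uniform and the signs $e(x)$ are independent with mean $\tau$.

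In the null case, $\max_a|\hat f(a)|\le\tau_0$ except with probability $2^{n+1}e^{-2^n\tau_0^2/2}=o(1)$. In the planted case, $\Pr[\hat f(a)\ge\tau]\to1/2$ by the central limit theorem. The detector thus accepts with probability at most $0.1+o(1)$ in the first case and at least $0.45-o(1)$ in the second. For large $n$, the two transcripts, including the detector's coins, are at total variation distance at least $1/4$.

Let $\mathbf x$ be the list of queried points, keeping only the first occurrence of each. The *nullity* of a list is its length minus its rank. For fixed $\mathbf x$ and uniform $a$, let $C_i=\chi_a(x_i)$. The restriction of $C$ to a set $I$ of indices is uniform on $2^{\mathrm{rank}(\mathbf x_I)}$ strings, so

$$\mathrm{KL}(C_I\|\mathrm{uniform})=\mathrm{nul}(\mathbf x_I)\ln2. \tag{5}$$

A list of at most $N$ independent uniform points is linearly dependent with probability at most $2^{N-n}$. Let $U$ be as in Lemma 6.1, independent of the execution. Applying covertness when $|U|\le t$, and bounding nullity by $N$, we obtain

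$$\mathbb E\,\mathrm{nul}(\mathbf x_U)\le N\big(B(p)+\delta+2^{N-n}\big). \tag{6}$$

*Non-adaptive detectors.* Condition on the coins, which fixes the design and $\mathbf x$. The null answers are uniform. The planted answers are $C$ multiplied by independent noise of mean $\tau$. Combining Pinsker's inequality, Lemma 6.1, (5) and (6) gives

$$\tfrac18\le\mathrm{KL}(\text{planted}\|\text{null})\le N\big(B(\tau^2)+\delta+2^{N-n}\big)\ln2.$$

Since $N2^{N-n}=o(1)$ and $\ln2<1$, the claim follows.

*Adaptive detectors.* Generate the planted function as follows. Mark each point independently with probability $\tau$. Give marked points the label $\chi_a(x)$, and give the others independent uniform labels. Generate marks in the null case too, but ignore them when labelling.

While the distinct marked queries remain linearly independent, each new planted answer is uniform given the past and the marks. The two executions can therefore be coupled until the marked queries become dependent.

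In the null execution, the set $S$ of marked queries is an independent $\tau$-sample of $\mathbf x$. For fixed $\mathbf x$, Lemma 6.1 for the erasure channel, together with (5), gives $\mathbb E_S\,\mathrm{nul}(\mathbf x_S)\le\mathbb E_U\,\mathrm{nul}(\mathbf x_U)$ with $p=\tau$. Hence

$$\tfrac14\le\Pr[\mathrm{nul}(\mathbf x_S)\ge1]\le N\big(B(\tau)+\delta+2^{N-n}\big),$$

which proves the claim. ∎

**Proof of Corollary 6.3.** For the lower bound, we sharpen (6) with $p=\tau^2$. If $U\ne[k]$, the nullity is zero except with probability $2^{N-n}$. The event $U=[k]$ has probability $\tau^{2k}$. In that case, remove the server with the fewest scheduled queries. Perfect covertness holds conditionally on the design, so the nullity is at most $N/k$ except with probability $2^{N-n}$. Thus

$$\mathbb E\,\mathrm{nul}(\mathbf x_U)\le\tau^{2k}N/k+N2^{N-n}.$$

The preceding proof now gives $N\ge\min\{n/2,\ k\tau^{-2k}/8\}$.

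For the upper bound, split the point $0$ into $k$ shares and send one to each server. By Lemma 3.1, this is perfectly $(k-1)$-covert, and the product of the answers has mean $\sum_a\hat f(a)^k$. For large even $k$, this mean is at least $\tau^k$ on accepting instances and at most $\tau_0^{k-2}\le\tau^k/4$ on rejecting ones. By Chebyshev's inequality, $O(\tau^{-2k})$ independent repetitions distinguish the two cases. ∎

**Proof of Theorem 6.4.** Suppose $N<2^{n/3}$ and $NB(\tau^2)<1/8$. Fix $a\ne0$ and let $f=\chi_ae$ as above.

Since $t\ge2$, the queries are pairwise independent, and a point repeats with probability at most $N^22^{-n}=o(1)$. Up to this error, the answers are the signs $C_i=\chi_a(x_i)$ multiplied by independent noise of mean $\tau$.

Given the key, $C_U$ is uniform whenever $|U|\le t$. Lemma 6.1 therefore bounds the conditional divergence of these noisy signs from uniform by $NB(\tau^2)\ln2$. By Pinsker's inequality, the key and the answers are within total variation distance $\sqrt{(\ln2)/16}+o(1)$ of a distribution that does not depend on $a$. This distance is less than $0.21+o(1)$.

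Now draw $a$ uniformly among nonzero vectors. The output list contains $a$ with probability at most

$$0.21+\frac{2^{n/2}}{2^n-1}+o(1).$$

The learning guarantee makes this probability at least $0.45-o(1)$, a contradiction for large $n$. ∎

**Proof of Theorem 6.5.** Let $\omega$ be the learner's coins, and let $\mathbf x(\omega)$ be its full list of $N\le\mathcal T$ queries. Let $S$ contain each query index independently with probability $p$. Let $\mathbf v$ be the $N$ uniform points of an LPN instance.

Condition on the design and apply Lemma 6.1 to the erasure channel on the alphabet $\mathbb F_2^n$. Averaging over the design, by convexity, gives

$$\mathrm{KL}\big((S,\mathbf x_S)\,\|\,(S,\mathbf v_S)\big)\le NnB(p)\ln2\le(\ln2)/8.$$

The total variation distance between these pairs is therefore less than $0.21$.

The preprocessing draws $S$, then draws $\omega$ conditionally on $\mathbf x_S(\omega)=\mathbf v_S$. It fails if no such $\omega$ exists. The advice is $(S,\omega)$, which does not depend on the labels.

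The solver runs the learner with coins $\omega$. It answers the queries in $S$ with their LPN labels, and all other queries with independent uniform signs.

Within total variation distance $0.21$, this is an execution with honestly drawn coins in which each answer is $\chi_a(x_i)$ times independent noise of mean $\rho=p(1-2\eta)$. Queries repeat with probability at most $N^22^{-n}=o(1)$. Up to this further error, it is an execution on $f=\chi_ae$, where the $e(x)$ are independent with mean $\rho$.

Since $\rho>\tau$, the vector $a$ is heavy with probability $1-o(1)$. The solver's list therefore contains $a$ with probability at least $0.9-0.21-o(1)$, which exceeds $2/3$ for large $n$. ∎
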